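# The Price of Participation Privacy When Users React to the Released Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In a streaming learning system, one extra participant pushes every later arrival back by a step. Recent work hides this shift at polylogarithmic cost, provided that a shifted user contributes the same event as before. We study users whose event is a function of the public model on display when they arrive, as with gradients computed on a device. For this setting we prove that the cost of $(\varepsilon,\delta)$-differential privacy is polynomial in the horizon $T$.

For $\varepsilon\le1$, $0<\delta\le\varepsilon/600$, large $\varepsilon T$ and dimension at most $(\varepsilon T)^{2/3}$, the optimal error for running sums is $\tilde\Theta(\sqrt{T/\varepsilon})$. The optimal regret on the realized losses is $\tilde\Theta(T^{2/3}/\varepsilon^{1/3})$ for linear losses and $\tilde\Theta(T^{1/3}/\varepsilon^{2/3})$ for squared losses. The lower bounds hold for all mechanisms, even under non-adaptive privacy. The upper bounds hold under adaptive interaction and come from a general wrapper that discards a few arrivals around each release.

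## 1 Introduction

Continual learning systems publish a sequence of models, and later users interact with the models already published. *Participation privacy* asks that the whole sequence conceal whether a given person took part. When users are served one at a time, the two streams to be compared differ by an insertion, which shifts all later users.

Chan, Shi, Zhao and Zhou [CSZZ26] posed this problem for learning under feedback. Their randomized buffering reduces an insertion to a Hamming-style change with polylogarithmic delay. Andersson et al. [ACHS26] independently obtained polylogarithmic error for counting. Both analyses use the fact that a shifted user supplies the same event in both streams. In the learning pipeline of [CSZZ26], the server stores each loss function and differentiates it only when its hidden bin is emitted.

Many systems cannot postpone evaluation. A device computes its gradient at the model it downloads, and a buyer responds to the price currently posted. An insertion then moves one user across *every* later release, and each of these users may respond differently. Is participation privacy still cheap under this feedback?

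We show that it is not, and we determine its cost. The table gives the rates in fixed dimension, under the parameter assumptions of Section 2.

| Task | Replacing one user (known) | Inserting one user (this paper) |
|---|---|---|
| Running sums | $\tilde O(1/\varepsilon)$ [DNPR10, CSS11, JRSS23] | $\tilde\Theta(\sqrt{T/\varepsilon})$ |
| Regret, linear losses | $\tilde O(\sqrt{T/\varepsilon})$ [KMS+21] | $\tilde\Theta(T^{2/3}/\varepsilon^{1/3})$ |
| Regret, squared losses | $\tilde O(1/\varepsilon)$ [TS13] | $\tilde\Theta(T^{1/3}/\varepsilon^{2/3})$ |

Users react to the display in both columns. For running sums, feedback alone and shifts alone each cost polylogarithmic error, while together they cost $\sqrt T$.

**Contributions.**

- **Lower bounds for all mechanisms.** They use fixed sequences of users whose responses are gradients of convex functions. As a consequence, a participation-private learner that sees only gradients at its released models has regret $\Omega(T^{2/3})$ against an adaptive adversary in ordinary online convex optimization.
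- **A matching wrapper.** Guarded buffering gives participation privacy to any round-based primitive that is adaptively private under replacement. It discards $\tilde O(1/\varepsilon)$ arrivals per release. Conversely, every adaptively private mechanism that sees only responses is insensitive to $\Omega(1/\varepsilon)$ arrivals after each release, over all releases at once.
- **The role of smoothness.** For $\beta$-Lipschitz responses with $\beta\ge10^4$, fixed dimension and adaptive privacy, the optimal regret is $\tilde\Theta(\min\{\sqrt{\beta T/\varepsilon},\,T^{2/3}/\varepsilon^{1/3}\})$.

**Results and organization.** Section 2 defines the model and Section 3 states the main theorems. Section 4 gives the lower bounds, Section 5 the wrapper, and Section 6 the algorithms. The longer proofs are in the appendix.

### 1.1 Related Work

**Edit-Neighboring Streams.** Our results do not contradict [CSZZ26, ACHS26], whose events are unchanged by a shift. The polynomial lower bounds in [ACHS26] concern either data-independent additive noise or the larger relation of prefix-sum neighbors. Ours concern arbitrary mechanisms and a single insertion.

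**Feedback.** Adaptive privacy for Hamming neighbors is formalized in [JRSS23]. It already covers reacting users, because replacing one user moves nobody else. Blum et al. [BMSS15] study players who respond to private counters. Modeling a user as a table of potential responses is familiar from private bandits [AB24]. Data that depend on the deployed model are the subject of performative prediction [PZMH20, FP26].

**Randomized Buffering.** Hiding batch boundaries with private prefix sums comes from differential obliviousness [CCMS22, ZSCM23] and is used in [CSZZ26, ACHS26]. Imola et al. [IBK+25] add continual-counting noise directly to cut points, as we do. Our wrapper adds guard intervals, so that the coupled users also see the same model.

**Switching Costs.** A learner limited to $K$ switches has minimax regret $\Theta(T/\sqrt K)$ against an adaptive adversary [CYLK20]. Bandits with switching costs have regret $\tilde\Theta(T^{2/3})$ [DDKP14]. These results suggest our exponent, but we impose no switching cost and use neither lower bound. Our tracking lemma resembles the accounting of a market maker's losses against a martingale price [MMRZ22].

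## 2 Setting and Preliminaries

**Reacting Users.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. A *user* is a measurable map $u:\mathbb R^d\to\mathbb B$. At step $t\le T$ the mechanism displays $w_t\in\mathbb R^d$. A user $u$ then arrives and produces the event $x_t=u(w_t)$. The user sees only this display and has no clock.

A *first-order* mechanism receives $x_t$, and a *full-access* mechanism receives the whole map $u$. A user is *convex* if it is the gradient of a convex function. The *null* user is $u\equiv0$. An *environment* selects the user of step $t$ after seeing $w_1,\dots,w_t$.

**Participation Privacy.** After seeing $w_1,\dots,w_t$, an adversary names a user $u_t$. At no more than one step $\tau$, of its choice, it also names an extra user $u_*$.

- In world 0, $u_t$ arrives at step $t$.
- In world 1, $u_t$ arrives at step $t$ for $t<\tau$, the user $u_*$ arrives at step $\tau$, and $u_t$ arrives at step $t+1$ for $t\ge\tau$.

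Laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism is *adaptively private* if, for every adversary, the laws of the displays in the two worlds are $(\varepsilon,\delta)$-close. It is *statically private* if this holds for adversaries that ignore the displays. By averaging, we may take adversaries to be deterministic, or include their coins in the view.

This is the paired simulation of [CSZZ26], with users as the stream items and with the longer side declared in advance. Leaving the side undeclared changes $\delta$ to at most $2\delta$: split the transcripts by the side that has the insertion and apply the definition to each part.

**Metrics.** A mechanism for running sums has *error $\alpha$* if, in every environment, $\max_t\|w_t-\sum_{i<t}x_i\|\le\alpha$ with probability at least $0.9$. For learning, displays lie in $\mathbb B$ and

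$$
\mathrm{Reg}=\max_{v\in\mathbb B}\sum_t\langle x_t,w_t-v\rangle,\qquad
\mathrm{Reg}^{\rm sq}=\max_{v\in\mathbb B}\sum_t\tfrac12\big(\|w_t+x_t\|^2-\|v+x_t\|^2\big).
$$

A mechanism has *regret $R$* if $\mathbb E[\mathrm{Reg}^+]\le R$ in every environment, where $a^+=\max\{a,0\}$. Squared-loss regret is defined likewise. If $x_t=\nabla f_t(w_t)$ for convex $f_t$, then $\mathrm{Reg}$ bounds the usual regret, with equality for linear $f_t$.

**Parameter Assumptions.** Throughout, $0<\varepsilon\le1$, $0<\delta\le\varepsilon/600$, and $\varepsilon T$ exceeds a sufficiently large absolute constant. Tildes hide powers of $\log(T/\delta)$. Put $s=\lceil1/\varepsilon\rceil$. If $P$ and $Q$ are joined by a chain of $s$ pairs that are each $(\varepsilon,\delta)$-close, then

$$P(E)\le e^{s\varepsilon}Q(E)+se^{(s-1)\varepsilon}\delta\le 8\,Q(E)+0.01.\tag{1}$$

## 3 Overview

**Theorem 3.1 (Price of participation privacy).** *Under the parameter assumptions of Section 2, the following bounds hold in every dimension $d$.*

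| | Every statically private mechanism, even with full access | Some adaptively private first-order mechanism |
|---|---|---|
| Error | $\Omega(\sqrt{T/\varepsilon})$ | $\tilde O(\sqrt{T/\varepsilon}+\sqrt d/\varepsilon)$ |
| Regret | $\Omega(T^{2/3}/\varepsilon^{1/3})$ | $\tilde O(T^{2/3}/\varepsilon^{1/3}+d^{1/4}\sqrt{T/\varepsilon})$ |
| Squared-loss regret | $\Omega(T^{1/3}/\varepsilon^{2/3})$ | $\tilde O(T^{1/3}/\varepsilon^{2/3}+\sqrt d/\varepsilon)$ |

*The lower bounds need privacy and utility only for fixed sequences of convex users. The two regret lower bounds also hold for expected regret without the positive part. The columns match up to logarithmic factors when $d\le(\varepsilon T)^{2/3}$.*

*Proof idea.* The hard users push back whenever the display leaves a target attached to their place in the queue. A useful mechanism must follow this target, so its displays reveal the offset between queue position and time.

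For the upper bounds, we release $K$ models and discard $\tilde O(1/\varepsilon)$ users around each release. In fixed dimension the three costs are then about $T/K+K/\varepsilon$, $\;T/\sqrt K+K/\varepsilon$, and $T/K+K^2/(\varepsilon^2T)$. Optimizing $K$ gives the table.

The theorem has a consequence in the standard online learning protocol.

**Corollary 3.2 (First-order online convex optimization).** *Suppose a learner sees only $\nabla f_t(w_t)$ and is $(\varepsilon,\delta)$-DP under one insertion into a fixed sequence of differentiable, convex, 1-Lipschitz losses. Then an adversary that picks a linear loss $f_t$ after seeing $w_t$ can force expected regret $\Omega(T^{2/3}/\varepsilon^{1/3})$.*

*Proof.* Take the hard sequence $(u_t)$ of Theorem 3.1 and play $f_t(w)=\langle u_t(w_t),w\rangle$. The learner receives the same gradients as it would from $(u_t)$, and its regret is $\mathrm{Reg}$. ∎

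The next theorem describes the transition from $\sqrt T$ to $T^{2/3}$.

**Theorem 3.3 (Lipschitz users).** *Restrict adversaries and environments to $\beta$-Lipschitz users.*

1. *If $\beta\ge10^4$, every adaptively private mechanism has regret $\Omega(\min\{\sqrt{\beta T/\varepsilon},\,T^{2/3}/\varepsilon^{1/3}\})$.*
2. *For every $\beta\ge0$, some adaptively private first-order mechanism has regret $\tilde O(d^{1/4}\sqrt{(1+\beta)T/\varepsilon})$.*

*Together with Theorem 3.1, this makes the first bound tight up to logarithmic factors for fixed $d$.*

## 4 Lower Bounds: How Feedback Exposes a Shift

For Sections 4.1 and 4.2 we take $d=1$. In higher dimension, the users read and write only the first coordinate.

### 4.1 Running Sums

**Proposition 4.1.** *A statically private mechanism with error $\alpha$ has $\alpha\ge\frac18\sqrt{T/\varepsilon}$.*

*Proof.* We may assume $\alpha\ge1/4$. Define

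$$u_i(w)=\operatorname{clip}_{[0,1]}\Big(\frac12-\frac{w-(i-1)/2}{4\alpha}\Big).$$

These users are decreasing in the displayed sum. As functions of the gradient-descent model $-w$ they are convex users, and this is the meaning of convexity for the running-sum row of Theorem 3.1.

In experiment $r$, first $r$ null users arrive, followed by $u_1,u_2,\dots$. Consecutive experiments differ by one insertion. Put

$$q_i=w_{i+r}-\frac{i-1}2,\qquad e_i=\sum_{j\le i}u_j(w_{j+r})-\frac i2 .$$

On an execution with error at most $\alpha$, we have $|q_i-e_{i-1}|\le\alpha$ for all $i$.

We claim that $|e_i|\le\alpha$ on such an execution. This holds for $e_0=0$. If it holds for $e_{i-1}$, then $|q_i|\le2\alpha$, so no clipping occurs and

$$e_i=e_{i-1}-\frac{q_i}{4\alpha}=\Big(1-\frac1{4\alpha}\Big)e_{i-1}+\frac1{4\alpha}(e_{i-1}-q_i).$$

This is a convex combination of two numbers in $[-\alpha,\alpha]$, which proves the claim. By telescoping, the sum of $q_i$ over any interval has absolute value at most $8\alpha^2$.

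Let $V=\sum_{t=r+1}^T(w_t-(t-1)/2)$. Accurate executions satisfy $|V|\le8\alpha^2$ in experiment 0, and $|V+r(T-r)/2|\le8\alpha^2$ in experiment $r$. These events are disjoint if $32\alpha^2<r(T-r)$. For $r=s$, inequality (1) would then give $0.9\le0.81$. Hence $32\alpha^2\ge s(T-s)\ge T/(2\varepsilon)$. ∎

Taking $r=1$ gives a direct attack. If $1/4\le\alpha<\sqrt{(T-1)/32}$, then $V$ detects one person's participation on *every* accurate execution.

### 4.2 Learning

A learner need not estimate any sum, so we must first force it to follow a target.

**Proposition 4.2.** *For every statically private mechanism whose displays lie in a bounded interval, some fixed sequence of convex users gives $\mathbb E[\mathrm{Reg}]\ge c\,T^{2/3}/\varepsilon^{1/3}$. Here the comparator ranges over $[-1,1]$, and $c\in(0,1)$ is an absolute constant that does not depend on the interval.*

**Proof Sketch.** (Full proof in Appendix A.) User $i$ responds with $\psi((w-c(i))/\Delta)$. The target $c(i)$ is a random walk of constant total variance, and $\psi$ is increasing and strictly convex near $\psi(0)=0$. Regret $R\ll\Delta T$ forces most displays to be within $\Delta/2$ of the target. It also forces the responses to sum to $O(R)$.

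Now delay the queue by $s$ steps. The display cannot depend on the newest increment of the undelayed walk. By convexity of $\psi$, the response sums computed under the two possible alignments then differ by $\Omega(s/\Delta^2)$. Privacy requires both sums to be $O(R)$. So $R\gtrsim\min\{\Delta T,s/\Delta^2\}$, and we take $\Delta\approx(s/T)^{1/3}$.

**Squared Losses.** Given a mechanism and $r\in(0,1]$, form a rescaled mechanism that displays $w_t/r$ and passes each user $u$ to the original as $w\mapsto u(w/r)$. Static privacy is preserved. Restricting the comparator to $[-r,r]$ and dropping $w_t^2/2\ge0$ gives

$$\mathrm{Reg}^{\rm sq}(\text{original})\ge r\,\mathrm{Reg}(\text{rescaled})-r^2T/2 .$$

Take $R=cT^{2/3}/\varepsilon^{1/3}$ and $r=R/T$. Then $\mathbb E[\mathrm{Reg}^{\rm sq}]\ge R^2/(2T)=\Omega(T^{1/3}/\varepsilon^{2/3})$. This completes the lower bounds of Theorem 3.1.

### 4.3 Every Release Creates a Blind Window

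The obstruction is not specific to these tasks. A *rule* is a measurable map $\mathcal A$ from finite display sequences to $\mathbb B$. It generates the events $x_t=\mathcal A(w_1,\dots,w_t)$.

**Theorem 4.3 (Blind windows).** *Let a first-order mechanism be adaptively private for all users. Suppose two rules agree on every sequence whose last $k+1$ entries are equal. Then the laws of the displays under the two rules are $(2k\varepsilon,\,2ke^{2k\varepsilon}\delta)$-close.*

Thus one may rewrite the first $k$ events under *every* new display at a privacy cost that does not depend on the number of releases.

*Proof.* Define $\mathcal A^-(w_1,\dots,w_t)=\mathcal A(w_1,\dots,w_t,w_t)$. Consider the adversary with $\tau=1$, $u_*(w)=\mathcal A(w)$ and $u_t(w)=\mathcal A(w_1,\dots,w_t,w)$. Its events follow $\mathcal A^-$ in world 0 and $\mathcal A$ in world 1, so these two rules give $(\varepsilon,\delta)$-close laws.

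After $k$ applications of this operation, the two given rules coincide. They are therefore joined by a chain of $2k$ close pairs. ∎

## 5 Guarded Buffering

We now show that blind windows of length $\tilde O(1/\varepsilon)$ suffice. Write $\mathbf 1_{>j}$ for the indicator vector of the coordinates after $j$.

**Lemma 5.1 (Hidden offsets).** *There are an integer $L=O(\varepsilon^{-1}\log T\log(T/\delta))$ and a random vector $Z\in\mathbb Z^T$, with mass function $p$, such that $\Pr[\|Z\|_\infty\ge L]\le\delta/2$ and $p(z)\le e^{\varepsilon/2}p(z\pm\mathbf 1_{>j})$ for all $z$ and $j$.*

A *primitive* receives one multiset of events per round, called a *cohort*, and returns the next display. Call it *replacement-private* if its outputs are $(\varepsilon/2,\delta/2)$-close on any two adaptively chosen cohort sequences that differ by replacing one event in one cohort.

**Recipe.** Fix an integer $B\ge4L$. Epoch $j$ consists of the steps $(j-1)B<t\le jB$.

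1. **Offset.** Secretly draw $Z$, and clip its coordinates to $[-L,L]$ to obtain $z$.
2. **Collect.** Hold the display fixed during each epoch. Cohort $j$ consists of the events at the steps $(j-1)B+L+z_j<t\le jB-L+z_j$. Discard the other $2L$ events.
3. **Release.** At the end of the epoch, give the cohort to the primitive and display its answer.

The release times are public, and every cohort has exactly $B-2L$ events.

**Theorem 5.2.** *Guarded buffering with any replacement-private primitive is an adaptively private first-order mechanism.*

**Proof Sketch.** (Full proof in Appendix B.) After the epoch of the insertion, increase all offsets by one. Each later cohort then contains the same users as before. The guards keep these users inside the same epoch, so their responses are also unchanged. Only one event of one cohort can differ.

## 6 Instantiation: Sums and Gradient Descent

Use $K=\lfloor T/B\rfloor-1$ cohorts, with sums $Y_1,\dots,Y_K$, and hold the display after the last update. Epoch lengths are rounded up. If a prescribed $B$ exceeds $T/2$, the constant display $0$ already meets the claimed bound.

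Let $\Pi$ be the projection onto $\mathbb B$, and let $N_j\sim\mathcal N(0,\sigma^2I)$ be independent. Define

$$\sigma(S)=6S\sqrt{\ln(2/\delta)}/\varepsilon .$$

Appendix C analyzes the following algorithms.

**Running Sums.** Apply guarded buffering with $B=\max\{4L,\sqrt{LT}\}$ to the Gaussian tree mechanism on $(Y_j)$.

**Linear Losses.** Apply guarded buffering with $\sigma=\sigma(2)$ and $B=\max\{4L,\sigma\sqrt d,L^{2/3}T^{1/3}\}$. Set $v_j=0$ for $j\le1$, and

$$v_{j+1}=\Pi\big(v_j-\eta(Y_j+N_j)\big),\qquad \eta=\frac1{\Gamma\sqrt K},\qquad\Gamma=2B+\sigma\sqrt d.\tag{2}$$

Display $v_{j-1}$ in epoch $j$.

**Squared Losses.** Use guarded buffering with the same $\sigma$ and $B$, and let $B'=B-2L$. Display $v_j$ in epoch $j$, where $v_1=0$ and

$$v_{j+1}=\Pi\Big(v_j-\frac4j\,g_j\Big),\qquad g_j=v_j+\frac{Y_j+N_j}{B'}.\tag{3}$$

**Lipschitz Users.** Here we remove the guards and use noise to cover the changed responses. Cohort $j$ consists of the steps in $(p_{j-1},p_j]$, where $p_0=0$ and $p_j=jB+z_j$. It is complete by the end of epoch $j+1$, so we can run (2) and display $v_{j-1}$ in epoch $j$.

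Stop updating if an update would take $\sum_j\|v_{j+1}-v_j\|^2$ above $\Lambda=4+6\ln T$. Take $\sigma=\sigma(4+\beta\sqrt{2\Lambda})$ and $B=\max\{4L,\sigma\sqrt d\}$.

**Hidden Evaluation Points.** Suppose, outside our model, that each member of cohort $j$ in the last algorithm responds to $v_{j-2}$ instead of the public display. The server could send that model over a private channel, or store the loss function as in [CSZZ26]. Then $\sigma=\sigma(4)$ gives privacy for arbitrary users, and the regret at the evaluation points is $\tilde O(d^{1/4}\sqrt{T/\varepsilon})$. The exponent $2/3$ is therefore caused by users responding to a *public* model at their arrival time.

## 7 Conclusion

When users respond to the model on display, participation privacy acts like a cost of $\tilde\Theta(1/\varepsilon)$ events per release. For $d\le(\varepsilon T)^{2/3}$, this yields the optimal rates, up to logarithmic factors, for running sums and for linear and squared losses.

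Our regret lower bounds concern the realized losses, and they do not bound ordinary regret on convex losses fixed in advance. The dependence on dimension for Lipschitz users remains open, with a gap of at most $\tilde O(d^{1/4})$.

## References

- [AB24] A. Azize, D. Basu. Concentrated differential privacy for bandits. SaTML 2024.
- [ACHS26] J. D. Andersson, A. Chaturvedi, M. Henzinger, R. Safavi. Edit-neighboring data streams and privacy under continual observation. arXiv:2607.20727.
- [BMSS15] A. Blum, J. Morgenstern, A. Sharma, A. Smith. Privacy-preserving public information for sequential games. ITCS 2015.
- [CCMS22] T-H. H. Chan, K.-M. Chung, B. Maggs, E. Shi. Foundations of differentially oblivious algorithms. JACM 2022.
- [CSS11] T-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC 2011.
- [CSZZ26] T-H. H. Chan, E. Shi, M. Zhao, M. Zhou. Continual learning with participation privacy: an auditable buffering-aggregation recipe. arXiv:2607.07209.
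- [CYLK20] L. Chen, Q. Yu, H. Lawrence, A. Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. NeurIPS 2020.
- [DDKP14] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC 2014.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [FP26] G. Farina, J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207.
- [FZ21] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.
- [IBK+25] J. Imola, F. Boninsegna, H. Keller, A. Aamand, A. Roy Chowdhury, R. Pagh. Differentially private quantiles with smaller error. 2025.
- [JRSS23] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
- [KMS+21] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML 2021.
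- [LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics 2000.
- [MMRZ22] J. Milionis, C. Moallemi, T. Roughgarden, A. L. Zhang. Automated market making and loss-versus-rebalancing. 2022.
- [PZMH20] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML 2020.
- [TS13] A. Thakurta, A. Smith. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. NeurIPS 2013.
- [ZSCM23] M. Zhou, E. Shi, T-H. H. Chan, S. Maimon. A theory of composition for differential obliviousness. EUROCRYPT 2023.

# Appendix

## A Regret Lower Bounds

### A.1 The Hard Users

Define $\psi$ by $\psi(0)=0$ and $\psi'(y)=\frac14(2-|y-1|)^+$. On $[-1,1]$ it equals $y/4+y^2/8$. We use these properties:

- $|\psi|\le1$ and $0\le\psi'\le1/2$.
- $\psi''=1/4$ on $(-1,1)$, and $|\psi''|\le1/4$ almost everywhere.
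- $y\psi(y)\ge0$ for all $y$, and $y\psi(y)\ge|y|/11$ for $|y|\ge1/2$.

Let $m=\lfloor T/s\rfloor$, $n=ms$ and $\rho=1/(40\sqrt m)$. Fix $\theta\in(0,1]$ and $\Delta\in[4\rho,10^{-5}]$. Since $m$ is large, $5s\le n\Delta$.

For independent uniform signs $\xi_1,\dots,\xi_m$, let $c_0=0$ and

$$c_k=c_{k-1}+\rho\,\xi_k\,\mathbf 1\{|c_{k-1}|\le1/4\}.$$

This is a martingale with $|c_k|+\rho\le1/2$. Split $\{1,\dots,n\}$ into $m$ consecutive blocks of length $s$, and write $c(i)=c_k$ for $i$ in block $k$. Define

$$h_i(w)=\psi\Big(\frac{w-c(i)}\Delta\Big),\qquad u_i(w)=(1-\theta)\,h_i(w_i)+\theta\,h_i(w).$$

Here $w_i$ is the display at step $i$, so $u_i$ can be named at that step. The map $u_i$ is nondecreasing, hence a convex user, and it is $(\theta/\Delta)$-Lipschitz. When $\theta=1$, the users are determined by $\xi$ alone.

In experiment $r\in\{0,\dots,s\}$, user $u_i$ arrives at step $i+r$ for $i\le n-r$, and all other steps have null users. Let $P_r$ be the law of $(\xi,w_1,\dots,w_n)$, with expectation $\mathbb E_r$.

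Through step $n$, experiments $r$ and $r+1$ are the two worlds of one adversary. That adversary names $r$ null users followed by $u_1,u_2,\dots$, and inserts a null user at step 1. Thus (1) relates $P_0$ and $P_s$. For $\theta=1$ this requires only static privacy.

In every experiment, define the following functions of $(\xi,w_1,\dots,w_n)$:

$$a_i=h_i(w_i),\qquad A=\sum_{i\le n}a_i,\qquad F=\sum_{i\le n}a_i(w_i-c(i)),\qquad M=\sum_{i\le n}a_i(c(i)-c_m).$$

Every term of $F$ is nonnegative. Also put $b_i=h_i(w_{i+s})$ for $i\le n-s$.

### A.2 Tracking and Drift

**Lemma A.1 (Tracking).** *We have $\mathbb E_0[F+|A|/2]\le\mathbb E_0[\mathrm{Reg}]$ and $\mathbb E_0|M|\le2\,\mathbb E_0[\mathrm{Reg}^+]$. If $\theta=1$, then also $\mathbb E_s|\sum_ib_i|\le2\,\mathbb E_s[\mathrm{Reg}]$.*

*Proof.* In experiment 0 the events are the $a_i$, so

$$\mathrm{Reg}=\sum_ia_iw_i+|A|=F+M+Ac_m+|A|\ge F+M+|A|/2 .$$

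For $i$ in block $k$, the value $a_i$ is determined by the mechanism's coins and $\xi_1,\dots,\xi_k$. The martingale property gives $\mathbb E_0M=0$, which proves the first claim. Since $M\le\mathrm{Reg}$, we also have $\mathbb E_0|M|=2\mathbb E_0M^+\le2\mathbb E_0\mathrm{Reg}^+$.

If $\theta=1$, the events in experiment $s$ are the $b_i$. The same argument applies with $(b_i,w_{i+s})$ in place of $(a_i,w_i)$. ∎

Let $\kappa(c)$ be either $1$ or $1-c$. Put $\phi(c,w)=\kappa(c)\,\psi((w-c)/\Delta)$ and

$$D=\sum_{t=s+1}^n\big[\phi(c(t),w_t)-\phi(c(t-s),w_t)\big].$$

**Lemma A.2 (Drift).** *For either choice of $\kappa$, the following implication holds with $P_s$-probability at least $0.98$:*

$$F\le n\Delta/400\quad\Longrightarrow\quad D\ge s/(10^5\Delta^2).$$

*Proof.* By Kolmogorov's inequality, with probability at least $1-16m\rho^2=0.99$ we have $c_k=c_{k-1}+\rho\xi_k$ for all $k$. On that event $D=D_1+D_2$, where

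$$D_1=\sum_{k=2}^m\xi_k\sum_{t\in\text{block }k}\frac{\phi(c_{k-1}+\rho,w_t)-\phi(c_{k-1}-\rho,w_t)}2,$$

$$D_2=\sum_{k=2}^m\ \sum_{t\in\text{block }k}\Big[\frac{\phi(c_{k-1}+\rho,w_t)+\phi(c_{k-1}-\rho,w_t)}2-\phi(c_{k-1},w_t)\Big].$$

*The term $D_1$.* In experiment $s$, all displays in block $k$ are determined by the coins and $\xi_1,\dots,\xi_{k-1}$. Hence $D_1$ is a sum of martingale differences. For $|c|\le1/2$ we have $|\partial_c\phi|\le2/\Delta$, so

$$\mathbb E_sD_1^2\le m(2s\rho/\Delta)^2=s^2/(400\Delta^2).$$

By Chebyshev's inequality, $|D_1|\le s/(2\Delta)$ with probability at least $0.99$.

*The term $D_2$.* Each bracket is $\rho^2/2$ times a weighted average of $\partial_c^2\phi$ over $[c_{k-1}-\rho,c_{k-1}+\rho]$. Since $\kappa'\le0\le\psi'$,

$$\partial_c^2\phi=\kappa\psi''/\Delta^2-2\kappa'\psi'/\Delta\ \ge\ \kappa\psi''/\Delta^2,\qquad \kappa\in[1/2,3/2].$$

Call $t$ *bad* if $|w_t-c(t)|\ge\Delta/2$. Each bad step contributes at least $\Delta/22$ to $F$. If $F\le n\Delta/400$, there are therefore at most $n/16$ bad steps.

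If $t$ is not bad, the argument of $\psi$ stays in $(-1,1)$ over the whole averaging interval, because $2\rho\le\Delta/2$. Then $\partial_c^2\phi\ge1/(8\Delta^2)$. For bad $t$ we still have $\partial_c^2\phi\ge-3/(8\Delta^2)$. Hence

$$D_2\ge\frac{\rho^2}{16\Delta^2}\Big(n-s-4\cdot\frac n{16}\Big)\ge\frac{\rho^2n}{32\Delta^2}=\frac s{51200\,\Delta^2}.$$

Since $\Delta\le10^{-5}$, subtracting $s/(2\Delta)$ leaves at least $s/(10^5\Delta^2)$. ∎

### A.3 Proof of Proposition 4.2

Take $\theta=1$, $\kappa=1$ and $\Delta=m^{-1/3}/100$, which lies in $[4\rho,10^{-5}]$ for large $m$. Then $s/(10^5\Delta^2)=10n\Delta$.

Suppose the expected regret is at most $R=10^{-6}n\Delta$ in both experiments $0$ and $s$. By Lemma A.1 and Markov's inequality, the event $F+|A|/2>100R$ has $P_0$-probability at most $0.01$. By (1), its $P_s$-probability is at most $0.09$. Lemma A.1 also gives $P_s(|\sum_ib_i|>200R)\le0.01$.

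With positive $P_s$-probability, neither event occurs and the implication in Lemma A.2 holds. Then $F\le100R\le n\Delta/400$, so

$$10n\Delta\le D=A-\sum_{i\le s}a_i-\sum_{i\le n-s}b_i\le400R+s<2n\Delta,$$

a contradiction. One of the two experiments therefore has expected regret above $R=\Omega(T^{2/3}/\varepsilon^{1/3})$. Fixing a suitable $\xi$ gives a fixed sequence of users. ∎

### A.4 Proof of Theorem 3.3(1)

Take $\kappa(c)=1-c$ and

$$\Delta=\min\Big\{\frac{m^{-1/3}}{100},\ \frac{\sqrt{\beta/m}}{1000}\Big\},\qquad\theta=\min\{1,\beta\Delta\}.$$

Since $\beta\ge10^4$ and $m$ is large, $\Delta\in[4\rho,10^{-5}]$. The users are $\beta$-Lipschitz. Also $\theta\ge10^6m\Delta^3$, so the conclusion of Lemma A.2 gives $\theta D\ge10n\Delta$.

In experiment $s$, user $i$ responds with $\gamma_i=a_i-\theta(a_i-b_i)$. Using the comparator $1$, and summing over $i\le n-s$,

$$\mathrm{Reg}\ge\sum_i\gamma_i(w_{i+s}-c(i))-\sum_ia_i(1-c(i))+\theta\sum_i(a_i-b_i)(1-c(i)).$$

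We bound the three terms in turn.

- We have $|w_t-c(t)|\le\Delta/2+11a_t(w_t-c(t))$ and $|c(i+s)-c(i)|\le\rho$. So the first term is at least $-n\Delta-11F$.
- Extended to all $i\le n$, the second term equals $M-A(1-c_m)$. So it is at least $-|M|-\frac32|A|-\frac32s$.
- The third sum differs from $D$ by $2s$ terms of size at most $3/2$. So the third term is at least $\theta D-3s$.

Put $W=F+|A|/2+|M|$. Since $5s\le n\Delta$, we obtain

$$\mathrm{Reg}\ge\theta D-2n\Delta-11W .$$

Suppose the mechanism has regret $R=10^{-6}n\Delta$. Lemma A.1 gives $\mathbb E_0W\le3R$, so $P_s(W>300R)\le0.09$ by Markov's inequality and (1). Also $P_s(\mathrm{Reg}>100R)\le0.01$.

With positive probability, neither event occurs and the implication in Lemma A.2 holds. Then $F\le300R\le n\Delta/400$, and hence $100R\ge8n\Delta-3300R$, which is false. Finally, $n\Delta=\Omega(\min\{T^{2/3}/\varepsilon^{1/3},\sqrt{\beta T/\varepsilon}\})$. ∎

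## B Privacy of Guarded Buffering

**Proof of Lemma 5.1.** We use the tree noise of [DNPR10, CSS11]. Let $\ell=\lceil\log_2T\rceil+1$ and $a=\varepsilon/(2\ell)$. Give each dyadic subinterval of $\{1,\dots,2^{\ell-1}\}$ an independent integer $X$ with $\Pr[X=k]\propto e^{-a|k|}$. Let $Z_j$ be the sum over the $\ell$ intervals containing $j$.

A suffix is a disjoint union of at most $\ell$ dyadic intervals. Adding $1$ to all their variables, or subtracting $1$ from all of them, is a bijection that changes probabilities by a factor of at most $e^{\varepsilon/2}$. This proves the ratio bound.

With $q=e^{-a/2}$, summing geometric series gives $\mathbb Ee^{aX/2}=(1+q)^2/(1+q+q^2)\le4/3$. Hence $\Pr[\|Z\|_\infty\ge L]\le2T(4/3)^\ell e^{-aL/2}$. This is at most $\delta/2$ for $L=\lceil(2/a)\ln(4T(4/3)^\ell/\delta)\rceil$. ∎

The insertion time may depend on earlier displays, and hence on the offsets. The next lemma handles this dependence.

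Consider any mechanism that draws offsets as in the recipe, and whose displays in the first $j$ epochs depend on $z$ only through $z_1,\dots,z_j$. Fix a deterministic adversary. Let $J$ be the epoch containing $\tau$, with $J=\infty$ and $\mathbf 1_{>\infty}=0$ if there is no insertion.

Let $P_b^z$ be the law of the displays in world $b$ with offsets $z$. Let $H_b^z$ be the law in world $b$ when, upon the insertion, all offsets with index above $J$ are increased by $1$ if $b=1$, or decreased by $1$ if $b=0$.

**Lemma B.1.** *Suppose $P_b^z$ and $H_{1-b}^z$ are $(\varepsilon/2,\delta/2)$-close for every adversary, both $b$, and all $z$ with $\|z\|_\infty<L$. Then the mechanism is adaptively private.*

*Proof.* The event $\{J=j\}$ is determined by the displays of the first $j$ epochs. Therefore

$$H_1^z(E\cap\{J=j\})=P_1^{z+\mathbf 1_{>j}}(E\cap\{J=j\}).$$

Writing $P_b$ for the law with random offsets, we get

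$$
\begin{aligned}
P_0(E)&\le\delta+e^{\varepsilon/2}\sum_j\sum_{\|z\|_\infty<L}p(z)\,P_1^{z+\mathbf 1_{>j}}(E\cap\{J=j\})\\
&\le\delta+e^{\varepsilon}\sum_j\sum_{\|z'\|_\infty\le L}p(z')\,P_1^{z'}(E\cap\{J=j\})\ \le\ \delta+e^\varepsilon P_1(E).
\end{aligned}
$$

The second line uses Lemma 5.1 and the injectivity of $z\mapsto z+\mathbf 1_{>j}$ for each fixed $j$. The reverse inequality follows in the same way with $z-\mathbf 1_{>j}$. ∎

**Proof of Theorem 5.2.** In both comparisons required by Lemma B.1, the offsets of world 1 exceed those of world 0 by $\mathbf 1_{>J}$, and all offsets lie in $[-L,L]$. Every collection window therefore lies inside its epoch. Fix a common display history.

- For $j<J$, the two cohorts are identical.
- For $j=J$, the windows coincide. Their users differ by at most one replacement, and all of them see the same display.
- For $j>J$, the window and the users have both moved by one step. The same users are collected, and they see the same display.

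For fixed $z$, both versions of cohort $j$ can be computed from the displays available at the end of epoch $j$. This defines a valid adaptive adversary for the primitive. Replacement privacy gives the hypothesis of Lemma B.1. ∎

## C Analysis of the Instantiations

### C.1 Two Tools

The first tool is standard (cf. [FZ21]).

**Lemma C.1.** *In world $b$, let $y_j=Y_j^b(y_1,\dots,y_{j-1})+N_j$. Suppose $\sum_j\|Y_j^0-Y_j^1\|^2\le S^2$ along every sequence $y$, and $\sigma=\sigma(S)$. Then the two laws of $y$ are $(\varepsilon/2,\delta/2)$-close.*

*Proof.* Let $G_j=Y_j^0-Y_j^1$. In world 0, the log-likelihood ratio is

$$\sum_j\frac{\langle N_j,G_j\rangle}{\sigma^2}+\sum_j\frac{\|G_j\|^2}{2\sigma^2}.$$

Each $G_j$ is determined before $N_j$ is drawn. By the exponential martingale bound, the first sum exceeds $(S/\sigma)\sqrt{2\ln(2/\delta)}=\sqrt2\,\varepsilon/6$ with probability at most $\delta/2$. The second sum is at most $\varepsilon/72$. So the ratio exceeds $e^{\varepsilon/2}$ with probability at most $\delta/2$. The same holds with the worlds exchanged. ∎

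Replacing one event changes one cohort sum by at most 2. Hence (2) and (3), with $\sigma=\sigma(2)$, are replacement-private, and Theorem 5.2 applies to them.

**Lemma C.2.** *Run (2) on disjoint cohorts of size at most $2B$. Suppose each event of cohort $j$ is generated at one of $v_{j-2},v_{j-1},v_j$, and at most $U$ steps belong to no cohort. Then $\mathbb E[\mathrm{Reg}^+]=O(\Gamma\sqrt K+U)$.*

*Proof.* Let $y_j=Y_j+N_j$. For every $v\in\mathbb B$, nonexpansiveness of $\Pi$ gives

$$\langle y_j,v_j-v\rangle\le\frac{\|v_j-v\|^2-\|v_{j+1}-v\|^2}{2\eta}+\frac\eta2\|y_j\|^2.\tag{4}$$

Each event of cohort $j$ is generated within $\eta(\|y_{j-1}\|+\|y_{j-2}\|)$ of $v_j$, where $y_0=y_{-1}=0$. Summing over $j$,

$$\mathrm{Reg}^+\le\frac1{2\eta}+\frac\eta2\sum_j\|y_j\|^2+\Big|\sum_j\langle N_j,v_j\rangle\Big|+\Big\|\sum_jN_j\Big\|+4B\eta\sum_j\|y_j\|+2U.$$

We have $\mathbb E\|y_j\|^2\le\Gamma^2$, and $v_j$ is determined before $N_j$ is drawn. So the expectation is at most $\Gamma\sqrt K+\sigma\sqrt K+\sigma\sqrt{dK}+4B\sqrt K+2U$. ∎

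### C.2 Upper Bounds of Theorem 3.1

**Running Sums.** The tree mechanism adds Gaussian noise to the sum of the $Y_j$ over each dyadic interval. One replacement changes $O(\log T)$ of these sums, each by at most 2. Lemma C.1 with $S=O(\sqrt{\log T})$ gives replacement privacy.

Each prefix uses $O(\log T)$ intervals, so with probability $0.9$ all prefix estimates have noise $\tilde O(\sqrt d/\varepsilon)$. Discarded and unprocessed events add at most $2LT/B+2B$, which is $\tilde O(\sqrt{T/\varepsilon})$.

**Linear Losses.** Apply Lemma C.2 with $\Gamma\le3B$ and $U\le2LT/B+2B$. The regret is

$$O(\sqrt{TB}+LT/B)=\tilde O\big(T^{2/3}/\varepsilon^{1/3}+d^{1/4}\sqrt{T/\varepsilon}\big).$$

**Squared Losses.** Let $\bar x_j$ be the mean of all $B$ events of epoch $j$. Put $\zeta_j=\bar x_j-Y_j/B'$, so that $\|\zeta_j\|\le4L/B$. The regret of epoch $j$ against $v$, divided by $B$, equals

$$\big\langle g_j+\zeta_j-N_j/B',\ v_j-v\big\rangle-\tfrac12\|v_j-v\|^2 .$$

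Summing the analogue of (4) with step size $4/j$ gives

$$\sum_j\langle g_j,v_j-v\rangle\le\frac18\sum_j\|v_j-v\|^2+\sum_j\frac2j\|g_j\|^2.$$

Also $\langle\zeta_j,v_j-v\rangle\le\frac18\|v_j-v\|^2+2\|\zeta_j\|^2$. The steps after epoch $K$ cost $O(B)$. Therefore

$$\frac{\mathrm{Reg}^{\rm sq}}B\le O(1)+\sum_j\frac2j\|g_j\|^2+\frac{32KL^2}{B^2}+\max_{v\in\mathbb B}Q(v),$$

where

$$Q(v)=-\sum_j\Big[\frac{\langle N_j,v_j-v\rangle}{B'}+\frac14\|v_j-v\|^2\Big].$$

Since $B'\ge B/2$ and $\sigma\sqrt d\le B$, we have $\mathbb E\|g_j\|^2=O(1)$.

We bound $Q$ by the standard method of mixtures. For $\lambda=B'^2/(2\sigma^2)$ and fixed $v$, the Gaussian moment generating function gives $\mathbb Ee^{\lambda Q(v)}=1$. The function $Q$ is quadratic with Hessian $-(K/2)I$, so its average over the ball of radius $K^{-1/2}$ around $v$ is at least $Q(v)-1/4$. Jensen's inequality on that ball, centered at the maximizer, gives

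$$\exp\Big(\lambda\big(\max_{\mathbb B}Q-\tfrac14\big)\Big)\le(2\sqrt K)^d\cdot\frac1{\operatorname{vol}(2\mathbb B)}\int_{2\mathbb B}e^{\lambda Q(v)}\,dv .$$

The right side has mean $(2\sqrt K)^d$. Applying Markov's inequality and integrating the tail,

$$\mathbb E\big(\max_{\mathbb B}Q\big)^+\le\frac14+\frac{d\ln(2\sqrt K)+1}\lambda=O(\log T).$$

The squared-loss regret is thus $O(B\log T+TL^2/B^2)=\tilde O(T^{1/3}/\varepsilon^{2/3}+\sqrt d/\varepsilon)$. ∎

### C.3 Proof of Theorem 3.3(2)

**Privacy.** We verify the hypothesis of Lemma B.1 using Lemma C.1. Cohort $j$ lies in epochs $j-1$, $j$ and $j+1$. The displays through these epochs depend only on $y_1,\dots,y_{j-1}$. So for fixed $z$, both versions of $Y_j$ are functions of those outputs.

Fix the entire sequence $y$. If the boundaries in world 0 are $p_j$, those in world 1 are $p_j+\mathbf 1\{j>J\}$. We have $p_j<\tau$ for $j\le J-2$ and $p_j\ge\tau$ for $j>J$. Hence only the users with indices $p_{J-1}$ and $p_J$ can change cohort. Together with $u_*$, they change $(Y_j)_j$ by at most $2\sqrt2+1\le4$ in Euclidean norm.

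Any other user sees a different display only if its index is $jB$ for some $j$. Its response then changes by at most $\beta\|v_j-v_{j-1}\|$. Each cohort contains at most two such users. By the stopping rule, they change $(Y_j)_j$ by at most $\beta\sqrt{2\Lambda}$. Lemma C.1 applies with $S=4+\beta\sqrt{2\Lambda}$.

**Regret.** We use the tail bound $\Pr[\chi^2_k>2k+3x]\le e^{-x}$ [LM00]. With probability at least $1-1/T$, it gives $\sum_j\|N_j\|^2\le\sigma^2(2dK+3\ln T)$. In that case

$$\sum_j\|v_{j+1}-v_j\|^2\le\eta^2\big(8KB^2+4\sigma^2dK+6\sigma^2\ln T\big)\le\Lambda,$$

so the stopping rule is never triggered. Since $\mathrm{Reg}\le2T$, the rule adds at most 2 to the expected regret.

Lemma C.2 with $\Gamma\le3B$ and $U\le3B$ now gives regret $O(\sqrt{TB})=\tilde O(d^{1/4}\sqrt{(1+\beta)T/\varepsilon})$. ∎

For the hidden evaluation points of Section 6, a user who keeps its cohort also keeps its response. So $S=4$ suffices for arbitrary users, and Lemma C.2 gives the stated regret.
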